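\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\K{\mathcal{K}}
\def\G{\mathcal{G}}
\def\B{\mathcal{B}}
\def\Err{\mathcal{E}}
\def\List{\mathcal{L}}
\def\TV{\mathrm{TV}}
\def\one{\mathbf{1}}

\title{Bounded-Memory Stochastic Methods Can Need Polynomially More Samples than Batch Methods in Convex Sparse Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an expected convex loss under a structural constraint. Stochastic ADMM and the stochastic semi-proximal Peaceman--Rachford method of Na and Hsieh (2016) solve this problem by reading each sample once and keeping a few vectors. We ask whether some method with small memory is always as accurate as a batch method, and show that the answer is no. We construct a convex constraint set and a seminorm on $\R^d$ for which a batch estimator has excess risk $O(1/\sqrt t)$ from $t$ samples, with an absolute constant, for every $1$-Lipschitz convex loss and every distribution. For any fixed $a\in(0,1)$ and large $d$, the construction can be tuned so that, for one such loss with samples of at most $d$ bits, every one-pass algorithm with feasible output and $d^{2-a}$ bits of memory needs $\Omega(d^{a/11})$ times as many samples to reach a certain inverse-polynomial accuracy. This factor is tight for our example up to $O(\log d)$. With exponentially long samples, a constant accuracy takes $O(1)$ samples in batch and $\Omega(d^{1/6})$ samples with $2^{d^{1/6}}$ bits of memory. The lower bounds allow arbitrary computation on each sample, including exact proximal steps. They use specially constructed constraint sets and nonsmooth losses, and do not concern the ordinary Lasso.
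\end{abstract}

\section{Introduction}

This paper concerns the linearly constrained stochastic program
\begin{equation}\label{eq:split}
\min_{x\in\X,\,y\in\Y}\ E_\xi\,\theta_1(x,\xi)+\theta_2(y)\quad\text{s.t.}\quad Ax+By=b .
\end{equation}
Here $\theta_1(\cdot,\xi)$ is the convex loss on a sample $\xi$. The convex function $\theta_2$ and the convex sets $\X,\Y$ describe the structure, such as sparsity, that the solution should have.

Batch splitting methods for the empirical version of \eqref{eq:split} include the Alternating Direction Method of Multipliers (ADMM) \cite{GM}, the Strictly Contractive Peaceman--Rachford Splitting Method (SCPRSM) \cite{HLWY} and its semi-proximal-based form (SPB-SCPRSM) \cite{GJH}. They need the whole dataset at every step. Their stochastic versions \cite{WB,OHTG,NH} use a sample once and then discard it. Na and Hsieh \cite{NH} obtained an $O(1/\sqrt t)$ rate for Stochastic SPB-SCPRSM. They proposed it for data that arrive as a stream or exceed the memory, and remarked that a stochastic algorithm pays for its cheap iterations with some loss of information.

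Is that loss necessary? The constant in their rate is a Euclidean diameter times a Euclidean gradient bound, and it can grow polynomially with the dimension. In the familiar geometries a better proximal term repairs this: mirror descent is nearly as accurate as any batch method \cite{NY}. Srebro, Sridharan and Tewari \cite{SST} asked whether mirror descent is optimal for convex statistical learning in general, for arbitrary pairs of a constraint set and a gradient set. They pointed out that every learnable convex problem would then be learnable by a one-pass first-order method. Splitting methods offer more freedom than this, since they can solve a whole subproblem for the current sample.

We show that no choice of subproblem, proximal term or multiplier update gives a universally sample-optimal method with small memory. Our contributions are as follows. Throughout, memory is counted in bits and the output must be feasible.
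\begin{enumerate}
\item We construct a sparsity constraint over a dictionary and a set of gradients, depending on integers $k,w,m$. For all convex losses with these gradients, a batch estimator has error $O(1/\sqrt t)$.
\item We give one such loss, whose samples have $O(kw\log w+\log m)$ bits, on which every one-pass algorithm has error $\Omega(\min\{1,\sqrt{k/t}\})$. This holds for $t\le mk/100$, unless the memory is $\Omega(tw/k^6)$. Dual averaging with nearly linear memory matches the bound up to $O(\sqrt{\log w})$ (Theorem~\ref{thm:main}).
\item It follows that, even when samples have at most $d$ bits, optimal sample complexity can require $d^{2-o(1)}$ bits of memory (Corollary~\ref{cor:short}).
\item With exponentially long samples, a problem that needs $O(1)$ batch samples can need $\Omega(d^{1/6})$ sample accesses with $2^{d^{1/6}}$ bits. This remains true when stored samples may be reread in any order (Theorem~\ref{thm:multi} and Corollary~\ref{cor:long}).
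\end{enumerate}
To our knowledge, this is the first polynomial memory--sample gap in which the memory may be polynomially larger than the dimension and the batch bound holds for a full class of convex Lipschitz losses and all distributions.

Section~\ref{sec:back} defines the model and reviews earlier work. Section~\ref{sec:con} gives the construction, and Section~\ref{sec:conv} states the main results. Section~\ref{sec:app} chooses the parameters and applies the results to splitting methods. Section~\ref{sec:sum} concludes. The lemmas and theorems are proved in the appendix.

\section{Background}\label{sec:back}

We first fix the stochastic model, and then discuss what is known for batch and for stochastic algorithms.

\subsection{Stochastic Setting}

Let $\K,\G\subset\R^d$ be compact, convex and symmetric, as in \cite{SST}. We use the special case of \eqref{eq:split} with $A=I$, $B=-I$, $b=0$, $\theta_2=0$ and $\X\supset\Y=\K$:
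\begin{equation}\label{eq:prob}
\min_{x\in\K}\ \theta(x),\qquad \theta(x)=E_{\xi\sim P}\,\theta_1(x,\xi).
\end{equation}
A loss is \emph{admissible} if each $\theta_1(\cdot,\xi)$ is convex on $\R^d$ and has all its subgradients in $\G$. Equivalently, it is convex and $1$-Lipschitz for the seminorm $x\mapsto\max_{g\in\G}\langle g,x\rangle$. We assume that $\theta_1(x,\cdot)$ is integrable. The samples $\xi_1,\xi_2,\dots$ are i.i.d.\ from the unknown distribution $P$.

A \emph{one-pass algorithm with $M$ bits} has states $Z_\tau\in\{0,1\}^M$. The state $Z_\tau$ is an arbitrary function of $(\tau,Z_{\tau-1},\xi_\tau)$, and the output $\hat x\in\K$ is an arbitrary function of $Z_t$. These functions may depend on $\K$, $\G$, the loss, the horizon $t$ and a random seed of any length. Only the state carried between samples counts as memory. Define
\[
\Err_t(M)=\sup_{\text{admissible }\theta_1}\ \inf_{\text{algorithms}}\ \sup_P\ E\Big[\theta(\hat x)-\min_\K\theta\Big].
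\]
We write $\Err_t(\infty)$ for the same quantity with \emph{batch estimators}, which are arbitrary $\K$-valued functions of $\xi_1,\dots,\xi_t$.

\subsection{Related Batch Algorithms}

The methods of \cite{GM,HLWY,GJH} compute an empirical risk minimizer. For general convex Lipschitz losses such a minimizer can overfit even when the problem is learnable \cite{SSSS}. Our batch benchmark therefore averages empirical minimizers over subsamples, as in bagging \cite{Br}, and is analyzed by a leave-one-out argument in the tradition of \cite{HLW}. This step is auxiliary. We include its short proof and claim no novelty for it.

\subsection{Related Stochastic Algorithms}

Stochastic ADMM \cite{OHTG} and Stochastic SPB-SCPRSM \cite{NH} linearize the current loss, while online ADMM \cite{WB} can keep it intact in the subproblem. All of them carry forward only $x$, $y$, a multiplier and running averages. Mirror descent is nearly optimal for online regret in general geometries \cite{SST}. Sridharan \cite{Sr} studied its optimality among learning methods that use local oracles, and \cite{BGMM} studies first-order oracle complexity when the two sets are not dual to each other. Oracle lower bounds do not apply to a method that inspects the whole sampled function. Under smoothness and strong convexity, one pass can asymptotically match the empirical minimizer \cite{FGKS}.

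Memory lower bounds are known in several neighboring settings. Shamir \cite{Sh} and Steinhardt and Duchi \cite{SD} treat sparse linear problems with memory below the dimension. Raz \cite{Ra} proved a quadratic memory bound for parity learning. For nearly noiseless linear regression, subquadratic memory costs a factor $\Omega(\log\log(1/\epsilon))$ in samples \cite{SSV}. Superlinear bounds are also known for fitting linear predictors to a given stream \cite{DKS} and for first-order query complexity \cite{MSSV}.

Our construction builds on pointer chasing \cite{NW,Ye}. Related recursive constructions give streaming lower bounds for exact low-dimensional linear programming \cite{CC,AKZ}. We also compress a structured matrix by random vectors, as in work on approximate rank \cite{ALSV}. The new ingredients are an encoding of pointer chasing in a geometry of dimension-free Rademacher complexity, and a direct-sum argument for i.i.d.\ streams in which the memory can hold many entire samples.

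\subsection{Notations}

The letter $C$ denotes absolute constants, and $\varepsilon_i$ are independent uniform signs. Mutual information $I(\cdot\,;\cdot)$ is in nats, and $\TV$ is total variation distance. The Rademacher complexity of $(\K,\G)$ is
\[
R_n=\sup_{g_1,\dots,g_n\in\G}E\max_{x\in\K}\frac1n\sum_{i=1}^n\varepsilon_i\langle g_i,x\rangle .
\]
A \emph{path} is a sequence $\pi=(\pi_1,\dots,\pi_k)\in\Z_w^k$, and we set $\pi_0=0$. Its prefix of length $i$ is $\pi_{\le i}$ and the remaining suffix is $\pi_{>i}$. The length of the longest common prefix of $\sigma$ and $\pi$ is $\ell(\sigma,\pi)$. For a \emph{side} $s\in\{0,1\}$ put
\[
L_s=\{1\le i\le k:\ i\equiv s \bmod 2\},\qquad \chi_s(\sigma,\pi)=\one\{\ell(\sigma,\pi)+1\in L_s\}.
\]
Thus $\chi_s=1$ when the two paths first differ at a level of $L_s$, and $\chi_0+\chi_1=\one\{\sigma\ne\pi\}$.

\section{A Hard Sparse Learning Problem}\label{sec:con}

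Fix integers $k\ge1000$, $w\ge64$ and $m\ge1$, and put
\begin{equation}\label{eq:par}
\delta=(k\ln w)^{-1/2}\le\tfrac1{64},\qquad r=\lceil 8k^3\ln^2w\rceil,\qquad d=mkr .
\end{equation}
A vector $x\in\R^d$ consists of $m$ blocks $x^1,\dots,x^m\in(\R^r)^k$.

\paragraph{The dictionary.}
Assign a unit vector $e_{\pi_{\le i}}\in\{\pm r^{-1/2}\}^r$ to every nonempty prefix. Let $c_{s,i}=\one\{i+1\in L_s\}-\one\{i\in L_s\}$. Define atoms and test vectors by
\[
\phi_\pi=\big(e_{\pi_{\le i}}\big)_{i=1}^k,\qquad a_{s,\sigma}=\big(c_{s,i}\,e_{\sigma_{\le i}}\big)_{i=1}^k .
\]
By Lemma~\ref{lem:dict} below, the unit vectors can be chosen so that
\begin{equation}\label{eq:code}
\big|\,s+\langle a_{s,\sigma},\phi_\pi\rangle-\chi_s(\sigma,\pi)\,\big|\le\delta\qquad\text{for all }s,\sigma,\pi .
\end{equation}
We fix such a choice. For coefficients $u=(u^j_\pi)$ let $(\Phi u)^j=\sum_\pi u^j_\pi\phi_\pi$, and set
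\[
\B=\Big\{u:\ \sum_{j=1}^m\|u^j\|_1^2\le1\Big\},\qquad \K=\Phi\B .
\]
So $\K$ imposes an $\ell_1$ constraint on the dictionary coefficients within each block. Let $\G$ be the convex hull of the vectors that equal some $\pm a_{s,\sigma}$ in one block and vanish in the others. For $x\in\K$ and $g\in\G$ we have $|\langle g,x\rangle|\le2$ and $\|x\|_2,\|g\|_2\le\sqrt k$.

\paragraph{The loss.}
Fix a number $h\le m$ of active blocks and put $\omega=h^{-1/2}$. A sample is a triple $\xi=(j,s,F)$, where $j\le h$ is a block, $s$ is a side, and $F=(F_i)_{i\in L_s}$ is a \emph{table} of maps $F_i:\Z_w\to\Z_w$. A path $\sigma$ \emph{follows} $F$ if $F_i(\sigma_{i-1})=\sigma_i$ for all $i\in L_s$. We use the hinge-type loss
\begin{equation}\label{eq:loss}
\theta_1(x,\xi)=\max_{\sigma\text{ follows }F}\ \big(\omega s+\langle a_{s,\sigma},x^j\rangle\big)_+ .
\end{equation}
It is a maximum of affine functions with slopes in $\G$, so it is admissible.

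\paragraph{The distributions.}
For a path $\pi$ and a \emph{depth} $c\in\{0,\dots,k\}$, let $Q_c(s,\pi)$ be the uniform law on the tables of side $s$ that satisfy $F_i(\pi_{i-1})=\pi_i$ for all $i\in L_s$ with $i\le c$. It depends on $\pi$ only through $\pi_{\le c}$. Given hidden paths $v=(v^1,\dots,v^h)$, a sample from $P_v$ is drawn as follows.
\begin{enumerate}
\item Draw $j\in\{1,\dots,h\}$ and $s\in\{0,1\}$ uniformly and independently.
\item Independently draw a depth $D$, with $\Pr(D=k)=31/32$ and $\Pr(D=c)=1/(32k)$ for $0\le c<k$.
\item Draw a fresh table $F\sim Q_D(s,v^j)$.
\end{enumerate}
Two full-depth tables of opposite sides determine $v^j$: start at $0$ and apply their maps alternately. A single table does not show which of its deep entries matter. The samples with $D<k$ are included for the information bound \eqref{eq:budget} in the appendix.

\section{Convergence Analysis}\label{sec:conv}

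In this section we compare the best batch rate with the best one-pass rate for the pair $(\K,\G)$.

\medskip\noindent{\bf Assumptions.} All statements below use the following setting.
\begin{enumerate}
\item $k\ge1000$, $w\ge64$ and $m\ge1$, and $d,\K,\G$ are as in Section~\ref{sec:con}.
\item Losses are admissible, samples are i.i.d., and outputs lie in $\K$.
\end{enumerate}

\noindent{\bf Proof Sketch.} We use five lemmas. The first says that the geometry is statistically simple, whatever the values of $k,w,m$. The reason is that the functions $\chi_s$ form a class of bounded VC dimension.

\begin{lem}\label{lem:dict}
There are unit vectors for which \eqref{eq:code} holds. For any such choice, $R_n\le C/\sqrt n$ for all $n\ge1$.
\end{lem}

\begin{lem}\label{lem:upper}
For every admissible loss and every $t\ge1$ there are
\begin{enumerate}
\item[(a)] a batch estimator with expected excess risk at most $C/\sqrt t$ for all $P$;
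\item[(b)] a one-pass algorithm with $Cd\ln(dt)$ bits and expected excess risk at most $C\sqrt{k\ln w/t}$ for all $P$.
\end{enumerate}
\end{lem}

\noindent Next, a point with small risk must nearly identify many of the hidden paths. Spreading its weight over many candidates does not help.

\begin{lem}\label{lem:decode}
To each $x\in\K$ one can assign sets $\List_1(x),\dots,\List_h(x)$ of at most $8$ paths each, such that for every $v$ the loss \eqref{eq:loss} and the distribution $P_v$ satisfy
\[
\min_\K\theta\le\frac{3\omega}{64},\qquad
\theta(x)\ge\frac{31\,\omega}{128}\Big(\frac34-\frac1h\sum_{j=1}^h\one\{v^j\in\List_j(x)\}\Big).
\]
\end{lem}

\noindent The last two lemmas show that an algorithm with small memory learns about one symbol of a path from each sample of its block.

\begin{lem}\label{lem:index}
Fix a side $s$, depths $0\le c<D\le k$ with $c+1\notin L_s$, and a prefix $\pi_{\le c}$. Let the suffix $W=\pi_{>c}$ be uniform, let $F\sim Q_D(s,\pi)$, and let $Z$ be obtained from $F$ through a fixed channel. Then $F$ has marginal law $Q_c(s,\pi)$, and
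\[
I(W;Z)\le I(F;Z)/w .
\]
\end{lem}

\begin{lem}\label{lem:hide}
Suppose $t\le hk/100$ and $M\le hw/(4000k^5)$. Let $V=(V^1,\dots,V^h)$ be independent uniform paths. Run a one-pass algorithm with $M$ bits on $t$ samples from $P_V$. If sets $\List_1,\dots,\List_h$ of at most $8$ paths each are computed from its final state and its seed, then
\[
\frac1h\sum_{j=1}^h\Pr(V^j\in\List_j)\le\frac14 .
\]
\end{lem}

\noindent Together the lemmas give our main result.

\begin{thm}[Main Theorem]\label{thm:main}
Under Assumptions 1 and 2, in dimension $d=mk\lceil8k^3\ln^2w\rceil$, the following hold for $t\ge1$.
\begin{enumerate}
\item[(a)] $\Err_t(\infty)\le C/\sqrt t$.
\item[(b)] If $t\le mk/100$ and $M\le \max\{t,k\}\,w/(4000k^6)$, then
\[
\Err_t(M)\ \ge\ \frac1{20}\Big\lceil\frac{100t}{k}\Big\rceil^{-1/2}\ \ge\ \frac1{300}\min\Big\{1,\sqrt{\frac kt}\Big\}.
\]
The bound holds for the loss \eqref{eq:loss} with $h=\lceil100t/k\rceil$, whose samples have at most $kw\lceil\log_2w\rceil+\lceil\log_2m\rceil+1$ bits.
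\item[(c)] If $M\ge Cd\ln(dt)$, then $\Err_t(M)\le C\sqrt{k\ln w/t}$.
\end{enumerate}
\end{thm}

\noindent Storing all $t$ tables takes $O(tkw\log w)$ bits. The threshold in (b) is within a factor $O(k^7\log w)$ of that amount. For $k\le t\le mk/100$, raising the memory from $Cd\ln(dt)$ up to this threshold improves the minimax error by at most $O(\sqrt{\ln w})$.

When one sample is larger than the memory, rereading the data does not help either. A \emph{repeated-access algorithm} has a read-only i.i.d.\ dataset of any size. At each step it uses its state and seed to select a stored sample, reads it, and updates its $M$-bit state arbitrarily. Its output is a function of the final state and the seed.

\begin{thm}[Repeated Access Case]\label{thm:multi}
There are absolute constants $c_0>0$ and $k_0$ with the following property. Under Assumptions 1 and 2, let $m=h=1$, $k\ge k_0$, $w\ge k^4$ and $M\le c_0w/k^2$. For the loss \eqref{eq:loss}, every repeated-access algorithm with $M$ bits and at most $k-3$ reads has expected excess risk at least $1/20$ under some distribution supported on two samples.
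\end{thm}

\section{Consequences for Splitting Methods}\label{sec:app}

We now choose the parameters in terms of the dimension. If $mkr<d$, we pad $\K$ and $\G$ with zero coordinates, which changes none of the errors.

\subsection{Short Samples}

\begin{cor}\label{cor:short}
Fix $a\in(0,1)$. For all large $d$ there are a pair $(\K,\G)$ in $\R^d$ and an accuracy $\epsilon=d^{-\Theta(1)}$ with the following properties.
\begin{enumerate}
\item For every admissible loss and distribution, $O(\epsilon^{-2})$ samples suffice for a batch estimator to have expected excess risk $\epsilon$.
\item For one admissible loss with samples of at most $d$ bits, every one-pass algorithm with $d^{2-a}$ bits needs $\Omega(d^{a/11}\epsilon^{-2})$ samples to guarantee this accuracy.
\item For every admissible loss and distribution, $O(d^{a/11}\epsilon^{-2}\log d)$ samples suffice for one pass with $O(d\log d)$ bits.
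\end{enumerate}
\end{cor}

\begin{proof}
Take $k=\lfloor d^{a/11}\rfloor$, $w=\lfloor d/(2k\log_2d)\rfloor$, $m=\lfloor d/(kr)\rfloor$, $t=\lfloor mk/100\rfloor$ and $\epsilon=1/(40\sqrt m)$. For large $d$ the samples in Theorem~\ref{thm:main}(b) have at most $d$ bits. Moreover $t=d^{1-3a/11-o(1)}$, so
\[
\frac{tw}{4000k^6}=d^{2-10a/11-o(1)}\ge d^{2-a}.
\]
The error after $t=\Omega(k\epsilon^{-2})$ samples is therefore at least $1/(20\sqrt m)>\epsilon$. An algorithm that uses fewer samples is covered too, since it can ignore the rest. Items 1 and 3 follow from parts (a) and (c).
\end{proof}

\subsection{Long Samples}

\begin{cor}\label{cor:long}
For all large $d$ there is a pair $(\K,\G)$ in $\R^d$ with $\Err_t(\infty)\le C/\sqrt t$ for all $t$, but
\[
\Err_t(M)\ge\frac1{20}\qquad\text{whenever}\quad M\le2^{d^{1/6}}\ \text{ and }\ t\le d^{1/6}/300 .
\]
The hard samples have $\exp(O(d^{1/6}))$ bits. The same lower bound holds for repeated-access algorithms with $t$ reads.
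\end{cor}

\begin{proof}
Take $m=1$, $k=\lfloor d^{1/6}/2\rfloor$ and $w=\lceil\exp(d^{1/6})\rceil$. For large $d$ we have $kr\le d$, $d^{1/6}/300\le k/100$, and $2^{d^{1/6}}\le\min\{w/(4000k^5),\,c_0w/k^2\}$. Apply Theorems~\ref{thm:main} and~\ref{thm:multi}.
\end{proof}

\subsection{Methods Covered}

Stochastic SPB-SCPRSM applied to \eqref{eq:prob} stores $O(d)$ numbers, and its average $\bar y_t$ lies in $\K$. With polylogarithmically many bits per number, Corollary~\ref{cor:short} applies to it. This holds for all relaxation factors $\alpha,\gamma$, penalties, step sizes and semi-proximal matrices chosen in advance. The error criterion of \cite{NH} obeys the same lower bound for $\rho\ge\sqrt k$, because $\theta$ is $\sqrt k$-Lipschitz in the Euclidean norm and hence
\[
\theta(\bar x_t)-\min_\K\theta+\rho\|\bar x_t-\bar y_t\|_2\ \ge\ \theta(\bar y_t)-\min_\K\theta .
\]
The conclusion is unchanged if the method uses Bregman terms, solves the sampled subproblem exactly, or buffers up to $d^{1-a}/2$ samples.

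Corollary~\ref{cor:long} covers every method whose writable variables take polynomially many bits. Examples are finite-precision versions of full-matrix adaptive ADMM \cite{ZYZL} and, on datasets with polynomially many samples, of incremental and variance-reduced splitting methods \cite{ZK,NMK}. For methods that revisit data it bounds the number of reads.

\section{Summary and future work}\label{sec:sum}

We have shown that, for general structural constraints, a stochastic algorithm can lose a polynomial factor in sample complexity for no other reason than its limited memory. Thus no bounded-memory one-pass method, first-order or not, is universally optimal for convex Lipschitz learning.

The result has limits. The dictionary is random and exponentially large, and the hard loss has exponentially many affine pieces. The sets $\K$ and $\G$ are not polar to each other. The lower bound concerns the high-dimensional regime $t<d$. Our upper bounds count samples and bits between updates, not running time. We do not know the largest possible exponent of $d$ in the gap, whether a gap occurs when $\G$ is the polar of $\K$, or how Corollary~\ref{cor:short} extends to several passes. It would also be useful to identify the geometric quantity that determines $\Err_t(M)$ for polynomial $M$.

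\section{Appendix}

We use three standard facts about mutual information.
\begin{itemize}
\item If $X_1,\dots,X_n$ are independent, then $\sum_iI(X_i;Z)\le I(X_1,\dots,X_n;Z)$.
\item For a fixed channel from $X$ to $Z$, the quantity $I(X;Z)$ is concave in the law of $X$.
\item The law of $(X,Z)$ is within total variation $\sqrt{I(X;Z)/2}$ of the product of its marginals (Pinsker's inequality).
\end{itemize}

\subsection{Proof of Lemma 1}

Choose all the vectors $e_{\pi_{\le i}}$ independently and uniformly. Fix $s,\sigma,\pi$ and write $\ell=\ell(\sigma,\pi)$. Since $\one\{1\in L_s\}=s$, telescoping gives $\sum_{i\le\ell}c_{s,i}=\chi_s(\sigma,\pi)-s$. Hence
\[
\Delta_s(\sigma,\pi):=s+\langle a_{s,\sigma},\phi_\pi\rangle-\chi_s(\sigma,\pi)=\sum_{i>\ell}c_{s,i}\langle e_{\sigma_{\le i}},e_{\pi_{\le i}}\rangle .
\]
The prefixes in the last sum are all distinct. So it is a sum of at most $kr$ independent uniform variables with values $\pm1/r$. By Hoeffding's inequality and \eqref{eq:par},
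\[
\Pr\big(|\Delta_s(\sigma,\pi)|>\delta\big)\le2\exp\big(-\delta^2r/(2k)\big)\le2w^{-4k}.
\]
There are $2w^{2k}$ triples $(s,\sigma,\pi)$, so \eqref{eq:code} holds with positive probability.

Next consider the class of functions $(s,\sigma)\mapsto\chi_s(\sigma,\pi)$, indexed by $\pi$. Fix points $(s_i,\sigma_i)$ for $i\le n$. Given $\pi$, let $i^*$ maximize $\ell(\sigma_i,\pi)$ and let $\ell^*$ be the maximum. Then
\[
\ell(\sigma_i,\pi)=\min\{\ell^*,\ \ell(\sigma_i,\sigma_{i^*})\}\qquad\text{for every }i .
\]
The pattern $(\chi_{s_i}(\sigma_i,\pi))_{i\le n}$ is therefore determined by three pieces of data:
\begin{itemize}
\item the index $i^*$;
\item the nonempty set $\{i:\ell(\sigma_i,\sigma_{i^*})\ge\ell^*\}$, which for given $i^*$ is one of at most $n$ nested sets;
\item whether $\ell^*+1$ lies in $L_0$, lies in $L_1$, or equals $k+1$.
\end{itemize}
There are at most $3n^2$ patterns. Since $3\cdot8^2<2^8$, the VC dimension is at most $7$. For a class of $\{0,1\}$-valued functions $f$ of VC dimension $\nu\ge1$, Dudley's entropy bound gives $E\sup_f|\sum_{i\le n}\varepsilon_if(z_i)|\le C\sqrt{\nu n}$ for any points $z_i$ \cite[Section 8.3]{Ve}.

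The expectation in the definition of $R_n$ is convex and even in each $g_i$. We may thus assume that $g_i$ equals $a_{s_i,\sigma_i}$ in a block $j_i$ and vanishes elsewhere. Let $n_j=\#\{i:j_i=j\}$ and
\[
N_j=\max_\pi\Big|\sum_{i:j_i=j}\varepsilon_i\langle a_{s_i,\sigma_i},\phi_\pi\rangle\Big| .
\]
By the definition of $\B$, we have $\max_{x\in\K}\sum_i\varepsilon_i\langle g_i,x\rangle=(\sum_jN_j^2)^{1/2}$. Split each inner product as $-s_i+\chi_{s_i}+\Delta_{s_i}$. Use the VC bound for the second part and the maximal inequality over $w^k$ paths for the third:
\[
EN_j\le\sqrt{n_j}+C\sqrt{n_j}+\delta\sqrt{2n_j\ln(2w^k)}\le C\sqrt{n_j}.
\]
Changing one sign changes $N_j$ by at most $4$, so $\operatorname{Var}N_j\le Cn_j$ by the Efron--Stein inequality. Therefore $E(\sum_jN_j^2)^{1/2}\le(\sum_jEN_j^2)^{1/2}\le C\sqrt n$. \qed

\subsection{Proof of Lemma 2}

Write $f_i=\theta_1(\cdot,\xi_i)$, and let $x^*$ minimize $\theta$ on $\K$.

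(a) For a set $J$ of indices, let $x(J)$ be the minimizer of $\sum_{i\in J}f_i$ over $\K$ with the least Euclidean norm. The estimator $\hat x$ is the average of $x(J)$ over all $J\subset\{1,\dots,t\}$.

For the analysis take $n=t+1$ samples and let $J=\{i\le n:\varepsilon_i=1\}$. Put $x_i^\pm=E_\varepsilon[x(J)\mid\varepsilon_i=\pm1]$. Then $x_i^-$ is the estimator computed without $\xi_i$, so $Ef_i(x_i^-)=E\theta(\hat x)$. Also $x_i^+-x_i^-=2E_\varepsilon[\varepsilon_ix(J)]$. Choose $g_i\in\partial f_i(x_i^-)\subset\G$; these vectors do not depend on the signs. By convexity,
\[
\sum_if_i(x_i^-)\le\sum_if_i(x_i^+)-2E_\varepsilon\Big\langle\sum_i\varepsilon_ig_i,\ x(J)\Big\rangle\le\sum_if_i(x_i^+)+2nR_n .
\]
By Jensen's inequality and the minimality of $x(J)$,
\[
\sum_if_i(x_i^+)\le2E_\varepsilon\sum_{i\in J}f_i(x(J))\le2E_\varepsilon\sum_{i\in J}f_i(x^*)=\sum_if_i(x^*).
\]
Taking expectations gives $E\theta(\hat x)-\theta(x^*)\le2R_{t+1}\le C/\sqrt t$.

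(b) Let $q=k\ln w$ and $p=q/(q-1)$. On coefficients use the norm $\|u\|=(\sum_j\|u^j\|_p^2)^{1/2}$. The function $\psi(u)=\frac12\|u\|^2$ is $(1/q)$-strongly convex for this norm, and $0\le\psi\le\frac12$ on $\B$. With $\eta=(qt)^{-1/2}$ run dual averaging:
\[
u_\tau=\arg\min_{u\in\B}\Big\{\Big\langle\sum_{i<\tau}\tilde g_i,\ \Phi u\Big\rangle+\frac{\psi(u)}\eta\Big\},\qquad x_\tau=\Phi u_\tau .
\]
Here $\tilde g_\tau$ is a subgradient $g_\tau\in\partial f_\tau(x_\tau)$ rounded to the grid of mesh $1/(td)$, so $\|\tilde g_\tau-g_\tau\|_2\le1/(t\sqrt k)$. Since $(w^k)^{1/q}=e$, the dual norm of $\Phi^Tg_\tau$ is at most $2e$, and that of $\Phi^T\tilde g_\tau$ is at most $3e$. The regret bound for a strongly convex regularizer \cite[Theorem 2.11]{SS} gives
\[
\sum_{\tau\le t}\langle\tilde g_\tau,x_\tau-x^*\rangle\le\frac1{2\eta}+\eta qt(3e)^2\le C\sqrt{qt}.
\]
Replacing $\tilde g_\tau$ by $g_\tau$ changes the sum by at most $2$. Since $\xi_\tau$ is independent of $x_\tau$, the iterate at a uniformly random time has expected excess risk at most $C\sqrt{q/t}$. That time is part of the seed. The algorithm stores only the running sum of the $\tilde g_i$ and a copy of it at the chosen time, which takes $Cd\ln(dt)$ bits. \qed

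\subsection{Proof of Lemma 3}

Let $x_v\in\K$ have blocks $\omega\phi_{v^j}$ for $j\le h$ and zero blocks otherwise. If $D=k$, then $v^j$ follows $F$. Two paths that follow the same table of side $s$ cannot first differ at a level of $L_s$. So $\chi_s(\sigma,v^j)=0$ for every $\sigma$ that follows $F$, and \eqref{eq:code} gives $\theta_1(x_v,\xi)\le\omega\delta$. If $D<k$, the loss is at most $\omega(1+\delta)$. Hence $\theta(x_v)\le\omega(\delta+1/32)\le3\omega/64$.

For each $x\in\K$ fix $u\in\B$ with $x=\Phi u$. Adding \eqref{eq:code} for the two sides shows that $\langle a_{0,\sigma}+a_{1,\sigma},\phi_\pi\rangle$ is within $2\delta$ of $-\one\{\sigma=\pi\}$. Therefore
\begin{equation}\label{eq:two}
\sum_{s\in\{0,1\}}\big(\omega s+\langle a_{s,\sigma},x^j\rangle\big)\ \ge\ \omega-|u^j_\sigma|-2\delta\|u^j\|_1 .
\end{equation}
Call a block $j\le h$ \emph{light} if $\|u^j\|_1\le2\omega$. Since $u\in\B$, at least $3h/4$ blocks are light. For a light block put $\List_j(x)=\{\sigma:|u^j_\sigma|\ge\omega/4\}$, which has at most $8$ elements. For the other blocks put $\List_j(x)=\emptyset$.

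Suppose that $j$ is light and $v^j\notin\List_j(x)$. Then the right side of \eqref{eq:two} at $\sigma=v^j$ is at least $\omega/2$. Conditionally on drawing block $j$ and depth $k$, the expected loss is thus at least $\omega/4$. The loss is nonnegative in all other cases. Summing over these blocks proves the second inequality. \qed

\subsection{Proof of Lemma 4}

Let $H=\{i\in L_s:c<i\le D\}$. If $H$ is empty, then $F$ is independent of $W$ and both claims are clear. Otherwise, every $i\in H$ satisfies $i-1>c$, because $c+1\notin L_s$. Also $i-1\notin H$, by parity.

We can therefore generate $(W,F)$ in a second way. Draw $F\sim Q_c(s,\pi)$. Independently draw uniform symbols $\pi_i$ for all $i>c$ with $i\notin H$. Then set $\pi_i=F_i(\pi_{i-1})$ for $i\in H$. Both procedures give the uniform law on the pairs $(W,F)$ that satisfy the constraints of depth $D$. This proves the claim about the marginal law.

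For $l\in\Z_w^H$ write $F(l)=(F_i(l_i))_{i\in H}$. The symbols outside $H$ are independent of $(F,Z)$, and they include the uniform locations $(\pi_{i-1})_{i\in H}$. The chain rule gives
\[
I(W;Z)=w^{-|H|}\sum_{l\in\Z_w^H}I(F(l);Z).
\]
For fixed $l$, consider the $w$ vectors $F(l+(n,\dots,n))$ with $n\in\Z_w$. They consist of disjoint sets of table entries, none of which is constrained under $Q_c$. So they are independent, and their mutual informations with $Z$ sum to at most $I(F;Z)$. Averaging over $l$ completes the proof. \qed

\subsection{Proof of Lemma 5}

We may fix the seed, so that the algorithm is deterministic. Write $\xi_\tau=(j_\tau,s_\tau,F^{(\tau)})$ and let $D_\tau$ be its depth. The \emph{schedule} $(j_\tau,s_\tau)_{\tau\le t}$ is independent of $V$.

\paragraph{Step 1: epochs.}
Divide the stream into consecutive epochs of $b=\max\{1,\lfloor h/k\rfloor\}$ samples; the last may be shorter. Since $b\ge h/(2k)$, the number of epochs is at most $k^2/50+1\le k^2/32$.

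Call a block \emph{regular} if it occurs fewer than $k$ times in the schedule and at most once in each epoch. By Markov's inequality, a given block violates the first condition with probability at most $t/(hk)\le1/100$. It violates the second with probability at most $t(b-1)/(2h^2)\le1/200$. So the expected fraction of irregular blocks is at most $3/200$. From now on we condition on the schedule.

For a regular block, go through its samples in order with a counter $c$ that starts at $0$. At sample $\tau$, increase $c$ by one if $c+1\in L_{s_\tau}$, and otherwise leave it unchanged. Call the resulting value $c_\tau$. These values are nondecreasing within the block, and
\begin{equation}\label{eq:front}
c_\tau\le k-1,\qquad c_\tau+1\notin L_{s_\tau}.
\end{equation}

\paragraph{Step 2: an information budget for each epoch.}
Fix an epoch, a state $z$ at its start, and hidden paths $v$. Draw the tables of the epoch from their laws under $P_v$, and let $Z'$ be the state at its end. The tables are independent, so the numbers $\iota_\tau(z,v)=I(F^{(\tau)};Z')$ sum to at most $M\ln2\le M$ over the epoch.

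Averaging over the other tables of the epoch defines a channel from $F^{(\tau)}$ to $Z'$. If $j=j_\tau$ is regular, let $\kappa_\tau(z,v)$ be the mutual information across this channel when the input has law $Q_{c_\tau}(s_\tau,v^j)$. The true input law is a mixture that gives this law weight $1/(32k)$. By concavity, $\iota_\tau\ge\kappa_\tau/(32k)$. Hence, for every $(z,v)$,
\begin{equation}\label{eq:budget}
\sum_{\tau\text{ in the epoch},\ j_\tau\text{ regular}}\kappa_\tau(z,v)\le32kM .
\end{equation}
The other tables of the epoch belong to other blocks. Thus $\kappa_\tau(z,v)$ \emph{does not depend on the suffix} $v^j_{>c_\tau}$.

Put $\vartheta=w/(200k^2)$ and $B_\tau=\{(z,v):\kappa_\tau(z,v)>\vartheta\}$. Let $\mu_e$ be the true joint law of $V$ and the state after $e$ epochs. For $\tau$ in epoch $e$, put $\beta_\tau=\mu_{e-1}(B_\tau)$. By \eqref{eq:budget}, each $(z,v)$ lies in at most $32kM/\vartheta$ of the sets $B_\tau$ of one epoch. Summing over the epochs,
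\begin{equation}\label{eq:bad}
\sum_{\tau:\ j_\tau\text{ regular}}\beta_\tau\le\frac{k^2}{32}\cdot\frac{32kM}{\vartheta}=\frac{200k^5M}{w}\le\frac h{20}.
\end{equation}

\paragraph{Step 3: a comparison stream.}
Fix a regular block $j$. In the comparison stream, each sample $\tau$ of block $j$ has depth $\min\{D_\tau,c_\tau\}$ in place of $D_\tau$. The other samples are unchanged. Let $\nu_e$ be the joint law of $V$ and the state after $e$ epochs of this stream, so $\nu_0=\mu_0$. Let $\Pi$ and $\Pi'$ be the transition kernels of epoch $e$ on pairs $(z,v)$ in the true and the comparison streams. Then $\mu_e=\mu_{e-1}\Pi$ and $\nu_e=\nu_{e-1}\Pi'$.

If epoch $e$ has no sample of block $j$, then $\Pi=\Pi'$ and the total variation distance does not increase. Suppose that it has one, say $\tau$. We claim that
\begin{equation}\label{eq:step}
\TV(\mu_e,\nu_e)\le\TV(\mu_{e-1},\nu_{e-1})+\beta_\tau+\frac1{20k}.
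\end{equation}

Let $W=V^j_{>c_\tau}$. The earlier samples of the comparison stream do not use $W$. So under $\nu_{e-1}$, the suffix $W$ is uniform and independent of the pair formed by the state and the rest of $V$. Condition on this pair. By Step 2 it determines $\kappa_\tau$, and hence whether $B_\tau$ occurs. Suppose that $B_\tau$ does not occur, and condition also on $D_\tau$.
\begin{itemize}
\item If $D_\tau\le c_\tau$, the two kernels give the same law of $(W,Z')$.
\item If $D_\tau>c_\tau$, Lemma~\ref{lem:index} applies by \eqref{eq:front}. Under $\Pi$ we get $I(W;Z')\le\kappa_\tau/w\le\vartheta/w$. Under $\Pi'$ the variables $W$ and $Z'$ are independent, with the same marginals as under $\Pi$. By Pinsker's inequality the two laws are within $\sqrt{\vartheta/(2w)}=1/(20k)$.
\end{itemize}
Now let $\mathcal A$ be any set of pairs $(z,v)$. The function $\one_{B_\tau^c}\,\Pi(\cdot,\mathcal A)$ takes values in $[0,1]$, so
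\begin{align*}
\mu_e(\mathcal A)&\le\beta_\tau+\int_{B_\tau^c}\Pi(\cdot,\mathcal A)\,d\mu_{e-1}\\
&\le\beta_\tau+\TV(\mu_{e-1},\nu_{e-1})+\int_{B_\tau^c}\Pi(\cdot,\mathcal A)\,d\nu_{e-1}\\
&\le\beta_\tau+\TV(\mu_{e-1},\nu_{e-1})+\frac1{20k}+\int_{B_\tau^c}\Pi'(\cdot,\mathcal A)\,d\nu_{e-1}.
\end{align*}
The last integral is at most $\nu_e(\mathcal A)$. This proves \eqref{eq:step}.

\paragraph{Step 4: summation.}
By \eqref{eq:front}, the comparison stream never uses the last symbol $V^j_k$. In that stream $V^j\in\List_j$ therefore has probability at most $8/w$. Summing \eqref{eq:step} over the fewer than $k$ samples of block $j$ gives, in the true stream,
\[
\Pr(V^j\in\List_j\mid\text{schedule})\le\frac8w+\frac1{20}+\sum_{\tau:\,j_\tau=j}\beta_\tau .
\]
The comparison stream depends on $j$, but every $\beta_\tau$ refers to the true stream, so \eqref{eq:bad} bounds their total. Sum over the regular blocks, bound the probability for each irregular block by $1$, and average over the schedule:
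\[
\frac1h\sum_{j=1}^h\Pr(V^j\in\List_j)\le\frac18+\frac1{20}+\frac1{20}+\frac3{200}<\frac14 .
\]
\qed

\subsection{Proof of Theorem 1}

Parts (a) and (c) are Lemma~\ref{lem:upper}. For (b), let $h=\lceil100t/k\rceil$. Then $h\le m$, $t\le hk/100$ and $h\ge\max\{t,k\}/k$. The last inequality gives $M\le hw/(4000k^5)$.

Take any one-pass algorithm with $M$ bits and output $\hat x\in\K$, and run it on $P_V$ with $V$ uniform. Lemma~\ref{lem:hide} applies to the sets $\List_j(\hat x)$ of Lemma~\ref{lem:decode}. Hence
\[
E\Big[\theta(\hat x)-\min_\K\theta\Big]\ge\frac{31\,\omega}{128}\Big(\frac34-\frac14\Big)-\frac{3\omega}{64}=\frac{19\,\omega}{256}\ge\frac1{20\sqrt h}.
\]
This is an average over $V$, so the bound holds for at least one $P_v$. The second inequality in (b) follows from $h\le101\max\{1,t/k\}$. A sample consists of a block index, a side and at most $k$ maps on $\Z_w$, which gives the stated length. \qed

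\subsection{Proof of Theorem 2}

We use the pointer-chasing theorem of Yehudayoff \cite{Ye}, which sharpens that of Nisan and Wigderson \cite{NW}. Two players hold independent uniform maps $f_1,f_0:\Z_w\to\Z_w$. Let $\pi_0=0$ and $\pi_i=f_{i\bmod2}(\pi_{i-1})$. Consider a protocol with at most $k-1$ alternating messages, the first sent by the holder of $f_1$. If it finds the parity of $\pi_k\in\{0,\dots,w-1\}$ with probability at least $2/3$, then it communicates $\Omega(w/k)-O(k\log w)$ bits. For $w\ge k^4$ and large $k$ this is $\Omega(w/k)$.

Given $f_0$ and $f_1$, let $\xi^{(s)}$ be the sample of side $s$ whose maps all equal $f_s$. Let $P$ be uniform on $\{\xi^{(0)},\xi^{(1)}\}$. Here $h=\omega=1$, and the path $\pi$ follows both tables. As in the proof of Lemma~\ref{lem:decode}, $\theta(\phi_\pi)\le\delta$. For $x=\Phi u$ with $\|u\|_1\le1$, inequality \eqref{eq:two} gives
\[
\theta(x)\ge\tfrac12\big(1-|u_\pi|-2\delta\big).
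\]

Suppose that an algorithm has expected excess risk below $1/20$ for every such $P$. Write its output as $\Phi u$, with $u\in\B$ chosen as a function of the output. Then $E(1-|u_\pi|)\le1/10+4\delta$. By Markov's inequality,
\[
\Pr\big(|u_\pi|\le\tfrac12\big)\le\tfrac15+8\delta<\tfrac13 .
\]
At most one path has $|u_\sigma|>1/2$. So the output identifies $\pi$ with probability greater than $2/3$.

The two players simulate the algorithm. Public coins fix its seed and the side of each stored sample. At each read, the player who holds the requested sample computes the next state and announces it. Consecutive announcements by one player form one message. With a possibly empty first message and a final answer bit, there are at most $k-1$ messages and $O(kM+1)$ bits. By averaging, the public coins can be fixed without lowering the success probability. If $M\le c_0w/k^2$ with $c_0$ small and $k_0$ large, this contradicts the pointer-chasing theorem. \qed

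\end{document}
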